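# Sharp Limits on the Model Size for Uniform Estimation in Ultrahigh-Dimensional Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bayesian variable selection is often restricted to models with at most $m$ of the $p$ covariates, so that every model containing the truth can be estimated. We determine how large $m$ may be in logistic regression. The design is fixed, its entries and the true linear predictor are bounded, and its sparse eigenvalues are bounded below. Let $N=n/\log p\to\infty$, $p\ge n^3$ and $m\to\infty$. For $m\le cN/\log N$, the largest error of the maximum likelihood estimator over these models has worst-case order
$$\sqrt{m/N}+m^{3/2}/N .$$
Thus the least squares rate is lost beyond $m\asymp N^{1/2}$, and uniform consistency is lost at $m\asymp N^{2/3}$, even for nearly orthogonal designs. At $m\asymp N/\log N$, with a large fixed intercept, the estimator can fail to exist. If $\log n=o(\log p)$ and $m=o(N/\log N)$, the same rate is sharp for the within-model posteriors under the hyper product inverse moment prior.

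*Keywords:* Ultrahigh dimensional; Logistic regression; Maximum likelihood; Separation; Nonlocal prior.

## 1 Introduction

Many variable selection methods fit a large number of submodels and compare them. Their theory needs control of the maximum likelihood estimator (MLE) in all submodels at once, and so it places a cap $m$ on the model size. Write $N=n/\log p$. In Gaussian linear regression, a sparse eigenvalue condition gives the error $O(\sqrt{m/N})$ uniformly over the models that contain the truth. Any cap $m=o(N)$ is then safe.

Hosseinpour Samim Mamaghani and Eskandari [10] study the hyper product inverse moment prior of [15] in generalized linear models. They allow the cap $m=N^\alpha$ for every $\alpha<1$, assuming only bounded entries and sparse eigenvalue bounds for the design. Their algorithm starts from the MLE of each model, and their proof uses the least squares rate throughout this range.

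Other work covers a smaller range or assumes more. The uniform bounds of Narisetty, Shen and He [13], also used by Cao and Lee [6], have caps no larger than $N^{1/2}$. The general fixed-design bounds of Kuchibhotla [11] and of Lee, Chae and Martin [12] keep every fitted linear predictor near its true value, which also stops at $N^{1/2}$. Barber, Drton and Tan [2] assume in addition that the Hessian is Lipschitz in operator norm. For a single model with a random design, sharp existence results are given in [5] and [7]. To our knowledge, the behavior for general bounded designs between $N^{1/2}$ and $N$ was not known.

We prove an upper bound that holds up to $m\asymp N/\log N$ and contains a second term, $m^{3/2}/N$. We then construct nearly orthogonal designs on which this term is attained. For logistic regression with $p\ge n^3$, under the conditions of Section 3, the exponent in [10] therefore has three limits:

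- the least squares rate is guaranteed exactly when $\alpha\le1/2$;
- uniform consistency is guaranteed exactly when $\alpha<2/3$;
- the MLEs exist for every $\alpha<1$, with probability tending to one.

In our example the observed information degenerates beyond $N^{1/2}$, so the upper bound cannot rest on uniform curvature. We show instead that every sparse direction points against the responses on a fixed fraction of its squared length.

Several tools come from elsewhere. Lemma 1 is a one-sided, fixed-design form of the entropic descent that Burstein, Iosevich and Krause [4] use for restricted isometries; see also [9] and [16]. Lemma 2 combines the averaged-density device in [14] with a counting argument, and is related to the design-free likelihood ratio bounds of [8]. The second moment computation for Theorem 3 follows Błasiok, Lopatto, Luh, Marcinek and Rao [3].

Section 2 describes the model and Section 3 states the results. Section 4 applies them to the procedure of [10], and Section 5 concludes. The proofs are in the Appendix.

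## 2 Problem modeling

Let $X$ be a fixed $n\times p$ matrix with rows $x_i^\top$. An intercept, if present, is one of its columns. The responses $y_i\in\{0,1\}$ are independent with means $\mu(x_i^\top\beta^*)$, where $\mu(\theta)=e^\theta/(1+e^\theta)$. The log likelihood is
$$\ell(\beta)=\sum_{i=1}^n\left\{y_ix_i^\top\beta-\log\big(1+e^{x_i^\top\beta}\big)\right\}.$$
Each summand is concave and $1$-Lipschitz in $x_i^\top\beta$.

A model is a nonempty set $k\subseteq\{1,\dots,p\}$. We write $\mathbb R^k$ for the vectors supported on $k$ and $X_k$ for the corresponding columns. Let $t$ be the support of $\beta^*$, with $|t|\le m$, and let $\hat\beta_k$ maximize $\ell$ over $\mathbb R^k$. Define
$$\mathcal K=\{k:\ t\subseteq k,\ |k|\le m\},\qquad \mathcal E=\max_{k\in\mathcal K}\|\hat\beta_k-\beta^*\|_2 ,$$
with $\mathcal E=\infty$ if some maximizer does not exist. Throughout,
$$L=\log p,\qquad N=\frac nL,\qquad \rho(d)=\sqrt{\frac dN}+\frac{d^{3/2}}N .$$

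The hyper product inverse moment prior on model $k$ is
$$\pi(\beta\mid\tau,k)=\prod_{j\in k}\frac{(\tau/I_j)^{r/2}}{\Gamma(r/2)\,|\beta_j|^{r+1}}\exp\left(-\frac{\tau}{I_j\beta_j^2}\right),\qquad \tau\sim\mathrm{Gamma}(a,b).\tag{1}$$
Here $r,a,b>0$ are fixed, and $I_j=\|X_j\|_2^2/(4n)$ is a diagonal entry of the unit Fisher information at zero. We read the prior of [10] in this product form, as its equations (2) and (10) indicate. The posterior within model $k$ is denoted by $\Pi_k(\cdot\mid y)$.

## 3 Theoretical properties

We use three conditions, with constants $B,\lambda>0$.

**Condition (C1):** $p\ge n\ge4$ and $N\ge3$.

This allows $p$ to grow at any sub-exponential rate.

**Condition (C2):** $\max_{i,j}|x_{ij}|\le1$ and $\max_i|x_i^\top\beta^*|\le B$.

This follows from Condition (A2) of [10], which bounds the entries and $\|\beta^*\|_1$. It places no restriction on the fitted linear predictors.

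**Condition (C3):** $\lambda_{\min}(X_k^\top X_k/n)\ge\lambda$ whenever $|k|\le m$.

This follows from Condition (A3) of [10]. We need no upper eigenvalue bound and no beta-min condition.

**Theorem 1 (Uniform estimation theorem).** *Suppose (C1)–(C3) hold. There are $c,C>0$, depending only on $B$ and $\lambda$, such that if $m\le cN/\log N$, the following holds with probability at least $1-2/p$. For all $k\in\mathcal K$ and all $\beta\in\mathbb R^k$,*
$$\ell(\beta)-\ell(\beta^*)\le16|k|\log p-\frac{c\,n\|\beta-\beta^*\|_2^2}{1+\|\beta-\beta^*\|_1}.\tag{2}$$
*On this event every $\hat\beta_k$ with $k\in\mathcal K$ exists, is unique, and satisfies $\|\hat\beta_k-\beta^*\|_2\le C\rho(|k|)$.*

The next theorem shows that both terms of $\rho$ are needed, even for approximate maximizers.

**Theorem 2 (Matching lower bound theorem).** *Fix $\delta\in(0,1)$, a true model $t=\{1,\dots,s\}$ and its nonzero coefficients. Let $p\ge n^3$, $m\to\infty$ and $m=o(N)$. There are $c,C>0$, depending only on $\delta$, and deterministic designs with entries in $[-1,1]$, with the following properties for large $n$.*

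*(i) For $|k|\le m$, all eigenvalues of $X_k^\top X_k/n$ lie in $[(1-\delta)/4,(1+\delta)/4]$.*

*(ii) With probability tending to one, there is $k\in\mathcal K$ such that every $\beta\in\mathbb R^k$ with $\|\beta-\beta^*\|_2\le c\rho(m)$ satisfies*
$$\ell(\beta)\le\sup_{\mathbb R^k}\ell-c\,m\log p .$$
*In particular $\mathcal E\ge c\rho(m)$.*

*(iii) If this model has an MLE, the smallest eigenvalue of its observed information at the MLE, divided by $n$, is at most $CN/m^2$.*

The idea is as follows. Among $p$ columns, about $m$ can be found that all correlate positively with the noise. Fitting them gains order $m\log p$ in log likelihood. We give these columns a small common component, which the fit would like to cancel. A second group of columns can cancel it, but only by creating a spike in the linear predictor on about $n/m$ observations. Logistic loss grows linearly, so the fit accepts a spike of height $m^2/N$. The corresponding coefficient vector has length $m^{3/2}/N$.

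The range of Theorem 1 is also sharp in order.

**Theorem 3 (Separation theorem).** *For each $\delta\in(0,1)$ there is $c_\delta>0$ such that, for each $\zeta\in(0,c_\delta]$, the following holds with a constant $B=B(\zeta)$. Let $p\ge n^3$, $N\to\infty$, $m=\lfloor\zeta N/\log N\rfloor$ and $\beta^*=(-B,0,\dots,0)^\top$. For large $n$ there are deterministic designs with entries $\pm1$ and a first column of ones, such that all eigenvalues of $X_k^\top X_k/n$ lie in $[1-\delta,1+\delta]$ for $|k|\le m$, and $P(\mathcal E=\infty)\to1$.*

Hence $m=o(N/\log N)$ guarantees existence for all fixed $B$ and $\lambda$, while no bound $m\le\zeta N/\log N$ with a fixed $\zeta$ does so.

Finally, the prior (1) does not remove the second term of the rate.

**Theorem 4 (Posterior contraction theorem).** *Use the prior (1).*

*(i) Under the assumptions of Theorem 1, there is $C=C(B,\lambda,r,a,b)$ such that, with probability at least $1-2/p$,*
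$$\Pi_k\big(\|\beta-\beta^*\|_2>C\rho(|k|)\mid y\big)\le p^{-|k|}\quad\text{for all }k\in\mathcal K .$$

*(ii) Suppose $\log n=o(\log p)$, $N\to\infty$, $m\to\infty$ and $m=o(N/\log N)$. For the designs and the constant $c$ of Theorem 2,*
$$\max_{k\in\mathcal K}\Pi_k\big(\|\beta-\beta^*\|_2>c\rho(m)\mid y\big)\xrightarrow{P}1 .$$

## 4 Consequences for the computational strategy

Take the cap $m=\lfloor N^\alpha\rfloor$ of [10], with $p\ge n^3$ and $N\to\infty$. Fix $B>0$ and $0<\lambda<1/4$. Theorems 1 and 2 give the worst case under (C1)–(C3):

| Exponent | Order of $\mathcal E$ | Behavior |
|---|---|---|
| $0<\alpha\le1/2$ | $N^{(\alpha-1)/2}$ | least squares rate |
| $1/2<\alpha<2/3$ | $N^{3\alpha/2-1}$ | consistent, at a slower rate |
| $\alpha=2/3$ | $1$ | bounded but inconsistent |
| $2/3<\alpha<1$ | $N^{3\alpha/2-1}$ | finite but divergent |

Algorithm 1 of [10] uses the MLE as its initial value. By Theorem 1, this value is available in all models of $\mathcal K$ for every $\alpha<1$, with probability tending to one.

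The analysis in [10] also uses the bound $\|\hat\beta_k-\beta^*\|_2=O(\sqrt{|k|\Lambda/N})$, where $\Lambda$ is the largest sparse eigenvalue. When $\log p=O(n^\alpha)$, the examples of Theorem 2 satisfy the design and signal requirements (A1)–(A4) of that paper, with $\Lambda\le1/2$. This step is therefore false for every $\alpha>1/2$. By Theorem 2(iii), the observed information cannot be replaced uniformly by the Fisher information in that range either. Inequality (2) is a valid substitute for the quadratic bound.

## 5 Conclusion

For bounded designs with a sparse eigenvalue condition and a bounded true linear predictor, logistic regression has three critical model sizes. They are $N^{1/2}$ for the least squares rate, $N^{2/3}$ for uniform consistency, and $N/\log N$ for existence.

The lower bounds concern the worst model in $\mathcal K$. They do not show that the best-fitting model is poorly estimated, and they neither prove nor disprove selection consistency. We leave open the rate of the best-subset MLE, and whether Theorem 3 holds with balanced responses.

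## 6 Appendix

### 6.1 Two lemmas

Write $x_+=\max(x,0)$.

**Lemma 1.** *Assume (C1) and $|x_{ij}|\le1$. Let $\xi_1,\dots,\xi_n$ be independent and centered, with $|\xi_i|\le1$, and let $\gamma\in(0,1)$. With probability at least $1-1/p$, every $v\in\mathbb R^p$ satisfies*
$$\Big|\sum_i\xi_i(x_i^\top v)_+^2\Big|\le\gamma\sum_i(x_i^\top v)_+^2+C_0\gamma^{-3}\|v\|_1^2\,L\log N ,$$
*where $C_0=36\cdot8^3$.*

*Proof.* By homogeneity take $\|v\|_1=1$. Put $g=Xv$ and $\kappa=\gamma/8$. With $\tilde x_i=(x_i,-x_i)$, we have $g_i=\tilde x_i^\top\tilde v$ for a probability vector $\tilde v$ on $2p$ points.

*Step 1: approximation.* For $u\in\mathbb R^n$, let $w(u)$ be the probability vector with $w_j(u)\propto\exp(\sum_iu_i\tilde x_{ij})$. Put $h_i(u)=\tilde x_i^\top w(u)$ and $D(u)=\mathrm{KL}(\tilde v\,\|\,w(u))$. Then $D\ge0$ and $D(0)\le\log(2p)\le2L$. By Hoeffding's lemma,
$$D(u+xe_i)-D(u)=-xg_i+\log\sum_jw_j(u)e^{x\tilde x_{ij}}\le-x\{g_i-h_i(u)\}+x^2/2 .$$

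Start at $u=0$ and run stages $l=1,2,\dots$, each continuing from the previous one. In stage $l$, while some $i$ has $|g_i-h_i(u)|>\kappa2^{-l}$, add $\kappa2^{-l}\operatorname{sign}(g_i-h_i(u))$ to $u_i$. Each step lowers $D$ by at least $\kappa^24^{-l}/2$, so every stage ends.

Write the net change of $u$ in stage $l$ as $\kappa2^{-l}z^l$, with $z^l\in\mathbb Z^n$. Let $h^l$ be the value of $h$ at the end of that stage. Then
$$\|g-h^l\|_\infty\le\kappa2^{-l},\qquad\sum_l4^{-l}\|z^l\|_1\le4\kappa^{-2}L .\tag{3}$$

*Step 2: a union bound.* Call any finite sequence $(z^1,\dots,z^l)$ in $\mathbb Z^n$ a record. It determines $h^1,\dots,h^l$ without reference to $v$. Give it the cost
$$Q_l=\sum_{j\le l}\big(\|z^j\|_1\log N+6L\big).$$
Since
$$\sum_{z\in\mathbb Z^n}N^{-\|z\|_1}=\Big(\frac{N+1}{N-1}\Big)^n\le e^{4L},$$
the sum of $e^{-Q_l}$ over all records of all lengths is at most $\sum_{l\ge1}p^{-2l}\le2p^{-2}$.

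For a record, set $c_i^l=(h_i^l)^2$ if $2^{-l}<h_i^l\le3\cdot2^{-l}$ and $h_i^j\le2^{-j}$ for all $j<l$. Otherwise set $c_i^l=0$. By Hoeffding's inequality, with probability at least $1-4p^{-2}\ge1-1/p$, all records satisfy
$$\Big|\sum_i\xi_ic_i^l\Big|\le\Big\{2Q_l\sum_i(c_i^l)^2\Big\}^{1/2}\le\kappa\sum_ic_i^l+\frac9{2\kappa}4^{-l}Q_l .\tag{4}$$
The second inequality uses $c_i^l\le9\cdot4^{-l}$.

*Step 3: summation.* Return to the records produced by $v$. Let $S_l$ be the set of $i$ for which $l$ is the first index with $h_i^l>2^{-l}$. By (3), these sets partition $\{i:g_i>0\}$.

For $i\in S_l$ we have $g_i\le2(1+\kappa)2^{-l}$. This follows from stage $l-1$ if $l>1$, and from $g_i\le1$ if $l=1$. Hence $h_i^l\le3\cdot2^{-l}$, so $c_i^l=(h_i^l)^2\,1\{i\in S_l\}$.

On $S_l$ we also have $|g_i-h_i^l|\le\kappa h_i^l$. This gives $|g_i^2-c_i^l|\le3\kappa c_i^l$ and $c_i^l\le2g_i^2$. Summing (4) over $l$ yields
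$$\Big|\sum_i\xi_i(g_i)_+^2\Big|\le8\kappa\sum_i(g_i)_+^2+\frac9{2\kappa}\sum_l4^{-l}Q_l .$$
By (3),
$$\sum_l4^{-l}Q_l=\frac43\sum_j4^{-j}\big(\|z^j\|_1\log N+6L\big)\le8\kappa^{-2}L\log N .$$
This proves the lemma. $\square$

Let $f_{\beta,i}$ be the probability mass function of $y_i$ under $\beta$, and put $\psi_i(\beta)=\log\{f_{\beta,i}(y_i)/f_{\beta^*,i}(y_i)\}$.

**Lemma 2.** *Assume (C1). With probability at least $1-1/p$, for all models $k$ and all $\beta\in\mathbb R^k$,*
$$\ell(\beta)-\ell(\beta^*)+2\sum_i\log\cosh\{\psi_i(\beta)/2\}\le16|k|L .$$

*Proof.* Since $(1+e^\psi)/2=e^{\psi/2}\cosh(\psi/2)$, the left side is at most $2\log M_k$, where
$$M_k=\sup_{\beta\in\mathbb R^k}\prod_i\frac{f_{\beta^*,i}(y_i)+f_{\beta,i}(y_i)}{2f_{\beta^*,i}(y_i)} .$$

Let $d=|k|$, and partition $\mathbb R^k$ according to the vector $(\lfloor n\mu(x_i^\top\beta)\rfloor)_{i\le n}$. This vector is determined by the set
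$$\{(i,l):\ i\le n,\ 1\le l<n,\ x_i^\top\beta-\mu^{-1}(l/n)\ge0\}.$$
The functions of $(i,l)$ appearing here lie in a vector space of dimension at most $d+1$. These sets therefore have VC dimension at most $d+1$. By Sauer's lemma there are at most $n^{2(d+1)}\le p^{4d}$ cells.

In a cell with representative $\beta'$, we have $f_{\beta,i}\le f_{\beta',i}+1/n$. The expected supremum over that cell is thus at most
$$\prod_i\sum_{y=0}^1\frac{f_{\beta^*,i}(y)+f_{\beta',i}(y)+1/n}2=(1+1/n)^n\le e .$$
So $EM_k\le p^{5d}$, and $P(M_k>p^{8d})\le p^{-3d}$. There are at most $p^d$ models of size $d$, and $\sum_{d\ge1}p^{-2d}\le1/p$. $\square$

### 6.2 Proof of Theorem 1

Put $\eta=1/(1+e^B)$ and $\xi_i=y_i-\mu(x_i^\top\beta^*)$. The true means lie in $[\eta,1-\eta]$, so $\eta\le|\xi_i|\le1$. Work on the events of Lemma 1, with $\gamma=\eta/2$, and of Lemma 2.

Fix $k\in\mathcal K$ and $\beta\in\mathbb R^k$. Let $v=\beta-\beta^*$, $g=Xv$ and $W=\{i:\xi_ig_i<0\}$. Then
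$$\begin{aligned}\sum_{i\in W}g_i^2&=\sum_i\big\{(1-y_i)(g_i)_+^2+y_i(-g_i)_+^2\big\}\\&\ge\eta\|g\|_2^2-\Big|\sum_i\xi_i(g_i)_+^2\Big|-\Big|\sum_i\xi_i(-g_i)_+^2\Big| .\end{aligned}$$
Apply Lemma 1 to $v$ and $-v$, and use (C3) and $\|v\|_1^2\le m\|v\|_2^2$. If $m\log N\le\eta^4\lambda N/(64C_0)$, we obtain
$$\sum_{i\in W}g_i^2\ge\Big(\frac{\eta\lambda}2-\frac{16C_0\,m\log N}{\eta^3N}\Big)n\|v\|_2^2\ge\frac{\eta\lambda}4\,n\|v\|_2^2 .\tag{5}$$

Concavity gives $\psi_i(\beta)\le\xi_ig_i$, so $|\psi_i(\beta)|\ge\eta|g_i|$ on $W$. Integrating $\tanh x\ge x/(1+x)$ for $x\ge0$ gives
$$\log\cosh x\ge\frac{x^2}{2(1+|x|)} .\tag{6}$$
Since $|g_i|\le\|v\|_1$, inequalities (5) and (6) imply
$$2\sum_i\log\cosh\{\psi_i(\beta)/2\}\ge\frac{\eta^2\sum_{i\in W}g_i^2}{4(1+\|v\|_1)}\ge\frac{\eta^3\lambda\,n\|v\|_2^2}{16(1+\|v\|_1)} .$$
Lemma 2 now gives (2).

Let $d=|k|$. As $\|v\|_1\le\sqrt d\,\|v\|_2$, the right side of (2) tends to $-\infty$ when $\|v\|_2\to\infty$. So the MLE exists. It is unique because (C3) makes $\ell$ strictly concave on $\mathbb R^k$.

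Finally, suppose $\ell(\beta)\ge\ell(\beta^*)-AdL$ for some $A\ge0$. By (2), $\|v\|_2^2\le K(1+\sqrt d\,\|v\|_2)$ with $K=(16+A)d/(cN)$. Therefore
$$\|v\|_2\le\sqrt K+K\sqrt d\le C_A\,\rho(d).\tag{7}$$
The case $A=0$ applies to $\hat\beta_k$. $\square$

### 6.3 Proof of Theorem 2

*Step 1: the design.* Let $q$ be the power of two with $m/8<q\le m/4$, and let $n_0=q\lfloor n/(4q)\rfloor$. Then $n_0/n\to1/4$.

Take the $q\times q$ Sylvester–Hadamard matrix, whose first row consists of ones, and repeat each row $n_0/q$ times. The resulting matrix $H$ satisfies
$$H^\top H=n_0I,\qquad H\mathbf 1=q\,\mathbf 1_S ,$$
where $S$ indexes the $n_0/q$ copies of the first row. Let $H_s$ consist of the first $s$ columns of $H$.

Choose an integer $w$, of the same parity as $n_0$, with $\frac12\sqrt{n_0L}\le w<\frac12\sqrt{n_0L}+2$. Put
$$\kappa=\sqrt{\delta/32},\qquad\epsilon=\kappa^2/512,\qquad V_0=\frac{qw}{n_0},\qquad G=wV_0,\qquad\nu=\frac1{\epsilon V_0}.$$
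Then $V_0\sim q/\sqrt N$ and $G\ge qL/4\ge mL/32$.

Let $Z$ be an $n_0\times(p-s-q)$ matrix of signs, chosen in Step 2. If $\nu\le1$, define
$$X=\begin{pmatrix}H_s&0&0\\0&H&0\\0&0&Z\\0&\kappa\nu q^{-1/2}\,\mathbf 1\mathbf 1^\top&\kappa q^{-1/2}\,\mathbf 1\mathbf 1^\top\end{pmatrix}.$$
Each block has $n_0$ rows, and the remaining $n-4n_0$ rows are zero. If $\nu>1$, set the fourth block of rows to zero. In both cases all entries lie in $[-1,1]$.

The true linear predictor vanishes outside the first block. There the signs $\sigma_i=2y_i-1$ are independent and uniform, whatever $Z$ is.

*Step 2: the choice of $Z$.* First let $Z$ have independent uniform entries. By [1, Theorem 5.2], since $m\log p=o(n_0)$, with probability tending to one
$$(1-\delta/4)\|v\|_2^2\le\|Zv\|_2^2/n_0\le(1+\delta/4)\|v\|_2^2\quad\text{for all $m$-sparse }v.\tag{8}$$

Let $\sigma$ be the vector of signs in the third block. Given $\sigma$, the events $\{Z_j^\top\sigma=w\}$ are independent and have a common probability. The standard entropy bound for binomial coefficients shows that, for large $n$, this probability is at least
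$$\frac{1}{n_0+1}\exp\Big\{-n_0\,\mathrm{KL}\Big(\frac12+\frac w{2n_0}\,\Big\|\,\frac12\Big)\Big\}\ge\frac{e^{-w^2/n_0}}{n_0+1}\ge\frac{p^{-1/3}}n .$$
The number of such columns is therefore binomial with mean at least $p^{2/3}/(2n)\ge n/2$. It exceeds $q=o(n)$ with probability tending to one.

By Fubini's theorem and Markov's inequality, we can fix a deterministic $Z$ satisfying (8) with the following property. With probability tending to one over $y$, there is a set $J$ of $q$ columns with
$$Z_j^\top\sigma=w\quad\text{for all }j\in J.\tag{9}$$

For an $m$-sparse $\beta$, the fourth block contributes at most $n_0\kappa^2(m/q)\|\beta\|_2^2\le n_0(\delta/4)\|\beta\|_2^2$ to $\|X\beta\|_2^2$. Together with (8) and $H^\top H=n_0I$, this proves (i).

*Step 3: the likelihood.* Let $R$ be the sum of the signs in the fourth block. By Chebyshev's inequality, $P(|R|>w)\le4/L\to0$. Work on the event where (9) holds and $|R|\le w$.

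Let $k$ consist of $t$, the $q$ middle columns, and $J$. Then $|k|=s+2q\le m$ for large $n$. Write $\beta=(\beta_t,u,v)\in\mathbb R^k$ accordingly, and note that $u=v=0$ at $\beta^*$. Put $V=\mathbf 1^\top v$ and $\varphi(x)=\log\cosh(x/2)$, so that $0\le\varphi(x)\le x^2/8$.

Up to a constant,
$$\ell(\beta)=F_1(\beta_t)+F_2(u)+F_3(v)+F_4(\theta),$$
where $F_1,F_2$ are the log likelihoods of the first two blocks and
$$F_3(v)=\frac{wV}2-\sum_i\varphi\big((Z_Jv)_i\big),\qquad F_4(\theta)=\frac{R\theta}2-n_0\varphi(\theta).$$
Here $\theta=\kappa q^{-1/2}(\nu\mathbf 1^\top u+V)$ if $\nu\le1$, and $\theta=0$ otherwise.

Let $v^\circ=(w/n_0)\mathbf 1$, whose coordinates sum to $V_0$. By (8), $F_3(v^\circ)\ge wV_0/2-wV_0/4$. Also $F_3(v)\le wV/2$ for every $v$. Hence
$$F_3(v^\circ)-F_3(v)\ge\frac{w(V_0-V)}6\qquad\text{whenever }V\le V_0/4 .\tag{10}$$

*Step 4: the case $\nu>1$.* If $\|\beta-\beta^*\|_2\le V_0/(4\sqrt q)$, then $V\le V_0/4$. By (10), replacing $v$ by $v^\circ$ raises $\ell$ by at least $G/8$. In this case $V_0<1/\epsilon$, so $m=O(\sqrt N)$ and $V_0/\sqrt q\asymp\rho(m)$. This proves (ii). Part (iii) is immediate, because $N/m^2$ is bounded below.

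*Step 5: the case $\nu\le1$.* By a *shift of size $x$* we mean the replacement of $u$ by $u-x(\nu q)^{-1}\mathbf 1$. It lowers $\nu\mathbf 1^\top u$ by $x$. In the second block it changes the linear predictor only on $S$, by $-x/\nu$. It therefore changes $F_2$ by at most
$$\frac{n_0}q\cdot\frac{|x|}\nu=\epsilon w|x| .\tag{11}$$

We claim that if $|\nu\mathbf 1^\top u|\le V_0/8$, then $\ell$ can be raised within model $k$ by at least $\kappa^2G/2048$.

Suppose first that $V\le V_0/4$. Replace $v$ by $v^\circ$ and make a shift of size $V_0-V$. This leaves $\theta$ unchanged. By (10) and (11), the gain is at least
$$(1/6-\epsilon)\,w(V_0-V)\ge G/16 .$$

Suppose next that $V>V_0/4$. Then $\theta\ge\theta_0:=\kappa V_0/(8\sqrt q)$. A shift of size $V_0/8$ lowers $\theta$ by $\theta_0$. Since $m=o(N)$, we have $\theta_0\to0$. Convexity of $\varphi$ and (6) then give
$$\varphi(\theta)-\varphi(\theta-\theta_0)\ge\varphi(\theta_0)\ge\theta_0^2/16 .$$
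Moreover $n_0\theta_0^2=\kappa^2G/64$ and $|R|\theta_0\le\kappa G/(8\sqrt q)$. The gain is thus at least
$$\frac{\kappa^2G}{1024}-\frac{\kappa G}{16\sqrt q}-\frac{\epsilon G}8\ge\frac{\kappa^2G}{2048}$$
for large $n$. This proves the claim.

By the Cauchy–Schwarz inequality, the claim applies whenever
$$\|\beta-\beta^*\|_2\le\frac{V_0}{8\nu\sqrt q}=\frac{\epsilon V_0^2}{8\sqrt q}.$$
This radius has order $m^{3/2}/N$. Because $V_0\ge1/\epsilon$, it also has order $\rho(m)$. This proves (ii).

At an MLE the claim forces $|\mathbf 1^\top u|>\epsilon V_0^2/8$, and $\mathbf 1^\top u$ is the linear predictor on $S$. Consider the unit vector $e=(0,q^{-1/2}\mathbf 1,0)$. The vector $Xe$ equals $\sqrt q$ on $S$, equals $\kappa\nu$ on the fourth block, and vanishes elsewhere. Since $\mu'(x)\le\min\{\exp(-|x|),1/4\}$, the observed information in direction $e$ is at most
$$n_0\exp(-\epsilon V_0^2/8)+n_0\kappa^2\nu^2/4=O(n/V_0^2)=O(nN/m^2).$$
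This proves (iii). $\square$

### 6.4 Proof of Theorem 3

Let $D=\lfloor\log_2p\rfloor$ and $d=\lfloor\log_2m\rfloor$. Since $p\ge m^3$, we have $D\ge3d$. Index the columns by a $p$-element subset of $\mathbb F_2^{D+1}$ that contains $\mathbb F_2^D\times\{0\}$, with $0$ first. Draw independent uniform points $\omega_i\in\mathbb F_2^{D+1}$ and set $x_{ij}=(-1)^{\langle\omega_i,j\rangle}$. Then $Ex_ix_i^\top=I$.

Put
$$\gamma=\delta/16,\qquad c_\delta=\gamma^4/(4C_0),\qquad\eta=\zeta/100,\qquad B=\log\{(1-\eta)/\eta\}.$$
The responses are Bernoulli$(\eta)$ and independent of $X$.

*Step 1: eigenvalues.* This step is a form of the restricted isometry bound of [4]. Let $\Delta$ be the supremum of $\big|\|Xv\|_2^2/n-1\big|$ over $m$-sparse unit vectors. With independent uniform signs $\xi_i$, symmetrization gives
$$E\Delta\le\frac2nE\sup_v\Big|\sum_i\xi_i(x_i^\top v)^2\Big| .$$
Given $X$, apply Lemma 1 to $v$ and $-v$. On its exceptional event, bound the supremum by $nm$. This yields
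$$E\Delta\le2\gamma(1+E\Delta)+4C_0\gamma^{-3}\zeta+2m/p .$$
For large $n$ it follows that $E\Delta\le4\gamma/(1-2\gamma)\le\delta/2$. Hence $P(\Delta\le\delta)\ge1/2$.

*Step 2: a separating subspace.* With probability tending to one, $n_1=\sum_iy_i\le2\eta n$. Condition on such a $y$. Call a $d$-dimensional subspace $U\subseteq\mathbb F_2^D\times\{0\}$ *free* if no $\omega_i$ with $y_i=1$ lies in $U^\perp$. Let $Y$ be the number of free subspaces.

If $\dim(U\cap U')=j$, then
$$P(\omega_i\notin U^\perp\cup U'^\perp)=(1-2^{-d})^2+(2^j-1)4^{-d}\le(1-2^{-d})^2\exp\Big(\frac{4j}{d2^d}\Big),$$
because $2^j-1\le(j/d)2^d$ by convexity.

A subspace $U$ has at most $2^{dj}$ subspaces of dimension $j$. Each of them lies in a uniformly chosen $U'$ with probability at most $2^{-(D-d)j}$. The proportion of pairs with $\dim(U\cap U')=j$ is therefore at most $2^{-(D-2d)j}\le(2/p)^{j/3}$.

For large $n$ we have $d2^d\ge\zeta N/2$, and so $4n_1/(d2^d)\le16\eta L/\zeta\le L/6$. Consequently
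$$\frac{EY^2}{(EY)^2}\le\sum_{j\ge0}\big(2p^{-1/6}\big)^j\longrightarrow1 ,$$
and $P(Y>0)\to1$. By Step 1, Fubini's theorem and Markov's inequality, we can fix deterministic designs with $\Delta\le\delta$ for which $P(Y>0\mid X)\to1$.

*Step 3: nonexistence.* A free subspace $U$ contains $0$ and has $2^d\le m$ elements, so it is a model in $\mathcal K$. We have
$$(X\mathbf 1_U)_i=2^d\,1\{\omega_i\in U^\perp\}.$$
This vector is nonnegative and vanishes wherever $y_i=1$. It is nonzero because $\Delta<1$. For every $\beta\in\mathbb R^U$, the function $x\mapsto\ell(\beta-x\mathbf 1_U)$ is therefore strictly increasing. So model $U$ has no MLE. $\square$

### 6.5 Proof of Theorem 4

Let $d=|k|\le m$, and let $\beta^\circ\in\mathbb R^k$ satisfy $\|\beta^\circ\|_\infty\le A_0n$ for a constant $A_0\ge1$. We first bound the prior mass of the cube $\{\beta\in\mathbb R^k:\|\beta-\beta^\circ\|_\infty\le1/n\}$.

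The event $n^{-2}\le\tau\le2n^{-2}$ has prior probability at least $n^{-C}$. Each side of the cube contains an interval of length $1/(2n)$ on which $1/(2n)\le|\beta_j|\le2A_0n$. Since $\lambda/4\le I_j\le1/4$, each factor in (1) is at least $n^{-C}$ for these values of $\tau$ and $\beta_j$. So the cube has prior mass at least $n^{-C'd}$.

On the cube, the Lipschitz property gives $|\ell(\beta)-\ell(\beta^\circ)|\le d$. Bayes' rule then gives, for all $x>0$,
$$\Pi_k\big(\ell(\beta)\le\ell(\beta^\circ)-x\mid y\big)\le\exp(-x+C_1d\log n),\tag{12}$$
where $C_1$ depends only on $A_0,\lambda,r,a,b$.

For (i), Conditions (C2) and (C3) give $\|\beta^*\|_2\le B/\sqrt\lambda$. Apply (12) with $\beta^\circ=\beta^*$ and $x=(C_1+1)dL$. Since $p\ge n$, the right side is at most $p^{-d}$. Every other $\beta\in\mathbb R^k$ satisfies (7) with $A=C_1+1$.

For (ii), Theorem 1 applies with $B=\|\beta^*\|_1$ and $\lambda=(1-\delta)/4$. With probability tending to one, the model $k$ of Theorem 2 therefore has an MLE, and $\|\hat\beta_k\|_\infty\le B+C\rho(m)\le n$. Apply (12) with $\beta^\circ=\hat\beta_k$ and $x=cmL$. By Theorem 2(ii),
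$$\Pi_k\big(\|\beta-\beta^*\|_2\le c\rho(m)\mid y\big)\le\exp(-cm\log p+C_1m\log n)\longrightarrow0 .\qquad\square$$
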